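# Computing the Integrated Rank-Weighted Median in High Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ramsay, Durocher and Leblanc conjectured that integrated rank-weighted depth always decreases along rays from its deepest point, and proposed to locate that point by hill climbing. We disprove the conjecture in every dimension $d\ge2$ and study how well the deepest point can be computed when $d$ is part of the input. For every fixed $c>0$, it is NP-hard to find a point whose depth in a sample of size $n$ is within $n^{-c}$ of the maximum $D^*$. Nevertheless, for every distribution, a randomized algorithm finds with probability at least $3/4$ a point of depth at least $D^*-\eta(1-D^*)_+-\zeta$, using $O(d\zeta^{-4})+2^{O(\eta^{-4}\log(2/\eta))}\zeta^{-O(1)}$ arithmetic operations. Under the randomized exponential time hypothesis, exponential dependence on some power of $1/\eta$ is unavoidable. The algorithm yields an estimator computable in time linear in $d$ and polynomial in $n$. For smooth half-space symmetric populations in any fixed dimension, it differs from the exact median by $o_p(n^{-1/2})$.

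## 1. Introduction

A depth function orders the points of $\mathbb R^d$ from the centre of a distribution outward, and its maximizer serves as a multivariate median. In high dimensions the main obstacle to using such medians is computation. Tukey depth is NP-hard to evaluate [14], simplicial depth is #P-hard to evaluate [1], and the algorithm of [5] for the Tukey median takes expected time $O(n\log n+n^{d-1})$. The integrated depths of Cuevas and Fraiman [7] average a univariate depth over directions, so their values can be estimated by Monte Carlo in any dimension. We study the member of this family built on univariate ranks.

**Definition 1** (Ramsay, Durocher and Leblanc, 2019, [19])**.**
Let $X\sim F$ on $\mathbb R^d$, let $F_u(t)=\Pr(X\cdot u\le t)$, and let $du$ be the uniform probability measure on $S^{d-1}$. The *integrated rank-weighted depth* (IRW depth) of $y$ is

$$D(y;F)=2\int_{S^{d-1}}\min\big(F_u(y\cdot u),\,1-F_u(y\cdot u-)\big)\,du. \tag{1}$$

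This function is upper semicontinuous and vanishes at infinity, so it has a maximum $D^*(F)$. The IRW median is its maximizer, or the average of the maximizers if there are several.

Being able to estimate a function does not mean being able to maximize it. Ramsay et al. [19] proved that IRW depth decreases along rays when $F$ is half-space symmetric. They conjectured that this holds for all $F$, and suggested hill climbing for the median. Later work gave an affine invariant version with finite sample bounds [6], sequential Monte Carlo guarantees for depth values [12], and deviation bounds for private medians together with a fast implementation for a smoothed integrated depth [20]. We know of no algorithm, polynomial in $d$, that is guaranteed to come arbitrarily close to the maximal IRW depth. Recent polynomial time centerpoint algorithms for Tukey depth, such as [11], answer a different question: they aim at a level near $1/d$, whatever the maximal depth of the data may be.

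We show that the conjecture is false and that finding a deepest point is NP-hard. Our main result is that the problem still has an approximation scheme with *relative* error. The deficit $1-D^*$ can be matched within any fixed factor $1+\eta$, up to an additive error $\zeta$, in time linear in $d$ and polynomial in $1/\zeta$. No assumption is made on the distribution.

Relative error matters for estimation. In a sample from a symmetric population the deficit is $O_p(n^{-1/2})$, and reproducing the behaviour of the median calls for an optimization error of smaller order. Subsampling followed by exhaustive search, in the manner of [3], takes time exponential in $\zeta^{-2}$, and hence exponential in $n$ at this accuracy. Our scheme reaches it in polynomial time.

Several tools come from elsewhere. Localization and guarantees of the form $(1+\eta)\mathrm{OPT}+\zeta$ are familiar from agnostic learning of half-spaces [2, 8]. Finding a relevant subspace from the gradients of a Gaussian smoothing is an idea used in [9, 10]. Here the smoothing is done separately for each observation, orthogonally to its direction, so that the error shrinks with the search region. The hardness proof starts from Nesterov's cubic form [17] and uses dithering, a device from signal quantization.

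In Section 2 we give a representation of IRW depth, disprove the conjecture, and show that exact evaluation is #P-hard. Section 3 contains the hardness theorem for the deepest point and the approximation scheme. Section 4 applies the scheme to location estimation, and Section 5 discusses what remains open. Proofs are in Appendix A.

## 2. The Depth Function

Throughout, $g$ is a standard normal vector, so that $g/|g|$ is uniform on the sphere, and $\operatorname{sgn}0=0$. Put

$$m_y(g)=\int\operatorname{sgn}\big(g\cdot(x-y)\big)\,dF(x),\qquad I(y)=\mathrm E|m_y(g)|.$$

We call $I(y)$ the *imbalance* at $y$. For almost every $g$, the hyperplane through $y$ normal to $g$ has mass $F(\{y\})$. Hence

$$D(y;F)=1+F(\{y\})-I(y). \tag{2}$$

In particular, the depth can exceed 1 only at an atom.

We use two standard facts. For nonzero $v$ and $v'$,

$$\Pr\big(\operatorname{sgn}(g\cdot v)\ne\operatorname{sgn}(g\cdot v')\big)=\frac{\angle(v,v')}{\pi}\le\frac{|v-v'|}{|v|}, \tag{3}$$

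and the bound on the probability also holds for $v'=0$. Next, let $F_k$ be the empirical distribution of $k$ independent observations. The Dvoretzky–Kiefer–Wolfowitz inequality [15] says that $\Pr(\|F_{k,u}-F_u\|_\infty>t)\le2e^{-2kt^2}$. Integrating over $t$ and $u$ gives the dimension-free bound

$$\mathrm E\sup_y|D(y;F_k)-D(y;F)|\le2\int\mathrm E\|F_{k,u}-F_u\|_\infty\,du\le\sqrt{2\pi/k}. \tag{4}$$

### 2.1. Representation as an average of correlations

Let $F$ be supported on distinct points $x_1,\dots,x_k$ with masses $p_i>0$. When the projections $g\cdot x_i$ are distinct, set

$$s_i(g)=\frac{|2F_g(g\cdot x_i)-1|-|2F_g(g\cdot x_i-)-1|}{2p_i}\in[-1,1],$$

and otherwise set $s_i(g)=0$. This records on which side of the projected median $x_i$ falls. It does not involve the query point. Define

$$\varphi_i(y)=\mathrm E\big[s_i(g)\operatorname{sgn}(g\cdot(x_i-y))\big].$$

**Lemma 1.**
*For finitely supported $F$ and all $y,y'\in\mathbb R^d$:*

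1. *$\sum_ip_i\varphi_i(y)\le1-I(y)$, with equality if $y$ is not an atom.*
2. *$\sum_ip_i\Pr\big(\operatorname{sgn}(g\cdot(x_i-y))\ne\operatorname{sgn}(g\cdot(x_i-y'))\big)\le I(y)+I(y')$.*

The first part lets us treat one observation at a time. The second says that two deep points subtend a small angle at a typical observation.

### 2.2. Behaviour along rays

**Theorem 1.**
*For every $d\ge2$ there is a distribution on $\mathbb R^d$, with a compactly supported $C^\infty$ density, that has the following property. For each deepest point $\mu$ there is another deepest point $\mu'$ such that $(\mu+\mu')/2$ has strictly smaller depth.*

Thus the depth falls and then rises along the ray from $\mu$ through $\mu'$. Averaging the maximizers does not rescue the conjecture. In our example their average is the centre of an equilateral triangle, which is not a deepest point.

### 2.3. Comparison with integrated dual depth

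Integrated dual depth [7] replaces $2\min(F_u,1-F_u)$ in (1) by $4F_u(1-F_u)$. At a point $y$ outside a sample $X_1,\dots,X_n$, (3) shows that it equals

$$1-\mathrm E\,m_y(g)^2=\frac2{\pi n^2}\sum_{i,j}\angle(X_i-y,X_j-y).$$

This takes $O(n^2d)$ operations. The two depths were found in [19] to be computationally similar, but for exact evaluation they differ sharply.

**Proposition 1.**
*When $d$ is part of the input, computing the IRW depth of the origin is #P-hard, even for samples in $\{-1,0,1\}^d$ for which this depth is rational.*

## 3. Finding the Deepest Point

### 3.1. Hardness

As in [19], a sample may contain repeated points.

**Theorem 2.**
*Fix $c>0$. Given $n$ points of $\mathbb Q^d$, with $d$ part of the input, it is NP-hard to find a point $y$ such that $D(y;F_n)\ge D^*(F_n)-n^{-c}$.*

Monte Carlo evaluates the depth of any given point to this accuracy in polynomial time. The difficulty therefore lies in the search, and is separate from that in Proposition 1.

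### 3.2. An approximation scheme

For upper bounds we count operations on real numbers. Drawing a normal or uniform variable has unit cost, and diagonalizing a symmetric matrix has its usual polynomial cost.

**Theorem 3.**
*There is a randomized algorithm with the following property. Let $F$ be any distribution on $\mathbb R^d$, let $0<\eta\le1$ and let $0<\zeta\le1/2$. The algorithm draws $O(\zeta^{-2})$ observations from $F$, performs*

$$O(d\,\zeta^{-4})+2^{O(\eta^{-4}\log(2/\eta))}\,\zeta^{-O(1)}$$

*operations, and returns a point $\hat y$ which, with probability at least $3/4$, satisfies*

$$D(\hat y;F)\ge D^*(F)-\eta\,\big(1-D^*(F)\big)_+-\zeta. \tag{5}$$

*All implied constants are absolute.*

The theorem applies to a data set by taking $F=F_n$. When $D^*\le1$, (5) reads $1-D(\hat y;F)\le(1+\eta)(1-D^*)+\zeta$.

The two accuracy parameters cannot be treated alike. Recall that the randomized exponential time hypothesis rules out subexponential randomized algorithms for 3-SAT. It then also rules out computing the clique number of an $N$-vertex graph in time $2^{o(N)}$ [13].

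**Corollary 1.**
*Consider randomized algorithms that achieve (5), with probability at least $3/4$, on all rational data sets. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, none runs in time polynomial in $1/\eta$, $1/\zeta$ and the input size. Under the randomized exponential time hypothesis, there is $c_0>0$ such that none runs in time $2^{\eta^{-c_0}}$ times such a polynomial.*

The scheme rests on a local reduction of dimension. For finitely supported $F$ and a closed ball $B(c,r)$, put

$$w_i=\min\Big(1,\frac r{|x_i-c|}\Big),\qquad W=\sum_ip_iw_i .$$

Up to constants, $W$ is the mean angle that the ball subtends at an observation.

**Lemma 2.**
*Let $F$ be supported on $k$ points of $\mathbb R^d$ and let $0<\kappa\le1/2$. In time $2^{O(\kappa^{-4}\log(1/\kappa))}(kd)^{O(1)}$ one can compute a finite set $\mathcal N\subset B(c,r)$ for which the following holds with probability at least $0.9$. For every $y\in B(c,r)$ at distance at least $r/2$ from all atoms, some $y'\in\mathcal N$ satisfies*

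$$I(y')\le I(y)+70\kappa W.$$

Suppose the ball contains a nearly deepest point. If $W$ is at most a constant multiple of the deficit, Lemma 2 gives relative accuracy at once. If $W$ is much larger, Lemma 1 forces that point to lie near a line that we can find, and the radius can be halved. This leads to the following procedure, in which $1/\zeta$ is a power of two, $T=\log_2(1/\zeta)+2$ and $\kappa=\eta/14000$.

1. Draw $k=O(\zeta^{-2})$ observations and replace $F$ by their empirical distribution. Work in a subspace of dimension $\min(d,k+1)$ containing them.
2. Consider each starting ball with $c=x_i$ and $r=2^l|x_i-x_j|$, where $j\ne i$ and $l$ is an integer with $|l|\le\log_2(1/\zeta)$. From each, make $3\cdot25^{T+1}$ independent runs. A run consists of rounds $0,\dots,T$, each with two steps.
   - (a) Compute $\mathcal N$, estimate $I$ at its points by Monte Carlo, and record the point $y'$ with the smallest estimate.
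   - (b) Draw an atom $x_i$ with probability $p_iw_i/W$. Let $u$ be a unit vector along a line through $y'$ and $x_i$. Move $c$ to one of the nine points $y'+(jr/2)u$, $j=-4,\dots,4$, chosen uniformly. Then halve $r$.
3. Estimate the depths of all atoms and all recorded points, and return the best.

## 4. An Application to Location Estimation

For a sample of size $n\ge3$, apply Theorem 3 to $F_n$ independently $n$ times, with $\eta=(\log n)^{-1/5}$ and $\zeta=1/n$. Estimate the depth of each output from $n^3$ random directions, and call the best one $\tilde\mu_n$. The exponential factor in Theorem 3 is now $n^{o(1)}$. So $\tilde\mu_n$ costs $d\,n^{O(1)}$ operations on every data set.

Recall that $F$ is half-space symmetric about $\gamma$ if every closed half-space containing $\gamma$ has mass at least $1/2$.

**Theorem 4.**
*Let $F_n$ be the empirical distribution of $n$ independent observations from a distribution $F$ that is half-space symmetric about $\gamma$.*

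1. *$D^*(F_n)-D(\tilde\mu_n;F_n)=o_p(n^{-1/2})$, uniformly in $d$ and $F$.*
2. *Fix $d\ge2$ and $F$. Suppose that $F$ gives no mass to hyperplanes, and that $F_u(\gamma\cdot u+t)=\frac12+tf(u)+o(t)$ uniformly in $u\in S^{d-1}$, with $f$ continuous and positive. Let $\mu_n$ be any deepest point of $F_n$. Then $\sqrt n(\tilde\mu_n-\mu_n)\xrightarrow{\mathrm p}0$. Both $\sqrt n(\mu_n-\gamma)$ and $\sqrt n(\tilde\mu_n-\gamma)$ converge in distribution to the almost surely unique minimizer of*
$$\Lambda(t)=\int_{S^{d-1}}|\mathbb B(u)+f(u)\,t\cdot u|\,du .$$
*Here $\mathbb B$ is the centred Gaussian process with covariance $\Pr(X\cdot u\le\gamma\cdot u,\ X\cdot v\le\gamma\cdot v)-\frac14$.*

By Theorem 2, the accuracy in part 1 is NP-hard to reach on arbitrary data. Under symmetry it is reached in polynomial time, and under the conditions of part 2 there is no first-order statistical loss.

## 5. Discussion

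IRW depth was proposed as a depth that remains usable in high dimensions. Our results show in what sense this extends to its median. The depth can have several separated peaks, and finding the highest is NP-hard, but the deficit can be approximated within any fixed factor. The affine invariant depth of [6] is, up to normalization, the IRW depth of standardized data, so Theorem 3 applies to it after standardization.

Theorem 3 is a complexity result, and its constants are far too large for direct use. We have also not determined the optimal power of $1/\eta$ in the exponent. The upper bound has power 4, up to a logarithm, while our $c_0$ is small. It would be of interest to close this gap, to find a practical algorithm with a constant factor guarantee, and to obtain relative error for integrated dual depth, whose deficit is quadratic in $m_y$.

## Appendix A Proofs

***Proof.* Lemma 1**

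Fix $g$ with distinct projections and let $J(t)=|\sum_ip_i\operatorname{sgn}(g\cdot x_i-t)|$. This step function equals 1 for large $|t|$, and its one-sided limits at $g\cdot x_i$ differ by $2p_is_i(g)$. Hence $\sum_ip_is_i(g)=0$, and away from the points $g\cdot x_i$,

$$J(t)=1-\sum_ip_is_i(g)\operatorname{sgn}(g\cdot x_i-t).$$

At $t=g\cdot x_i$ the right side is the mean of the two one-sided limits of $J$. This is at least $J(t)$, by convexity of the absolute value. Setting $t=g\cdot y$ and taking expectations proves part 1.

For fixed $g$, no two of the differences $\operatorname{sgn}(g\cdot(x_i-y))-\operatorname{sgn}(g\cdot(x_i-y'))$ have opposite signs. Each nonzero one has modulus at least 1. So the sum in part 2 is at most $\mathrm E|m_y-m_{y'}|\le I(y)+I(y')$. □

***Proof.* Theorem 1**

Let $A_1,A_2,A_3$ be the vertices of an equilateral triangle centred at the origin. Let $Z$ have a spherically symmetric $C^\infty$ density that is positive exactly on the open unit ball. Let $F^r$ be the equal mixture of the laws of $A_j+rZ$.

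Away from the vertices, the three-point distribution $F^0$ has $|m_y|\ge1/3$ almost surely. By (2) and (3), if $y$ is at distance at least $\sqrt r$ from all vertices, then

$$D(y;F^r)\le\tfrac23+2\sqrt r. \tag{6}$$

Let $e$ be the unit vector from $A_1$ towards the origin, and let $e'$ be a perpendicular unit vector in the plane of the triangle. Take $y_r=A_1+\ell re$, with $\ell$ fixed. As $r\to0$, the other two clusters are seen from $y_r$ in the directions $\sqrt3e\pm e'$.

Let $u=g/|g|$, and for $u\cdot e>0$ put $q(u)=\Pr(Z\cdot u>\ell\,u\cdot e\mid u)\le1/2$. Then $|m_{y_r}|$ tends to $(1+2q)/3$ if $|u\cdot e'|<\sqrt3\,u\cdot e$, and to $(1-2q)/3$ if the reverse inequality holds. Since $|m_{y_r}|$ is even,

$$\lim_{r\to0}D(y_r;F^r)=\tfrac23+\tfrac43\Big(\mathrm E[q;\ u\cdot e>0]-2\,\mathrm E\big[q;\ |u\cdot e'|<\sqrt3\,u\cdot e\big]\Big).$$

The function $q$ is bounded below by a positive constant on the band $0<u\cdot e<1/(2\ell)$, so the first expectation is at least a positive multiple of $1/\ell$. Also $q=0$ when $u\cdot e\ge1/\ell$. The second expectation is therefore at most $\Pr(|u\cdot e|<1/\ell,\ |u\cdot e'|<\sqrt3/\ell)=O(\ell^{-2})$. Fix $\ell$ so large that the limit exceeds $2/3$.

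For small $r$, (6) now shows that every deepest point $\mu$ is within $\sqrt r$ of a vertex. Rotation by $120^\circ$ gives a deepest point $\mu'$ near another vertex. Their midpoint satisfies (6), as does the origin, so neither is deepest. □

***Proof.* Proposition 1**

Counting the linear extensions of a partial order on $\{1,\dots,d\}$ is #P-complete [4]. Let $\nu$ be their number. List the vectors $e_j-e_i$ with $i\prec j$ as $v_1,\dots,v_k$, where we may assume $k\ge1$. The sample consists of these vectors and $k-1$ copies of $-v_1$, so $n=2k-1$.

Put $\epsilon_l=\operatorname{sgn}(g\cdot v_l)$ and $Y=\sum_l\epsilon_l\epsilon_1-(k-1)$. Almost surely $n|m_0|=|Y|$. We have $Y=1$ if all the $\epsilon_l$ agree, which has probability $2\nu/d!$, and $Y\le-1$ otherwise. Thus

$$n\big(1-D(0;F_n)\big)=k-1-\sum_l\mathrm E\,\epsilon_l\epsilon_1+\frac{4\nu}{d!}.$$

By (3), each $\mathrm E\,\epsilon_l\epsilon_1$ is a known member of $\{0,\pm\frac13,1\}$. So the depth is rational and determines $\nu$. □

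***Proof.* Theorem 2**

It suffices to treat accuracy $1/n$. Repeating every point polynomially many times leaves the depth unchanged and gives the other values of $c$.

Take a graph with $N$ vertices, edge set $\mathcal E\neq\emptyset$ and clique number $\omega$, where $N$ is large. Let $z$ have one coordinate for each vertex and one for each edge, and put $P(z)=\sum_{ij\in\mathcal E}z_iz_jz_{ij}$. The Motzkin–Straus theorem [16] says that the maximum of $\sum_{ij\in\mathcal E}t_it_j$ over probability vectors $t$ is $(1-1/\omega)/2$. Applying Cauchy–Schwarz in the edge coordinates gives Nesterov's formula [17]

$$P^*:=\max_{|z|\le1}P(z)=\sqrt{\tfrac2{27}\big(1-\tfrac1\omega\big)}.$$

The possible values of $P^*$ are separated by a constant multiple of $N^{-2}$. It is therefore enough to compute $P^*$ within $O(N^{-4})$.

*Step 1: a sum of signs that encodes $P$.*
Add $B=N^{30}$ new coordinates, with unit vectors $e'_1,\dots,e'_B$. Add two further coordinates, forming an auxiliary plane. Let $a_1,\dots,a_M$, where $M=4|\mathcal E|B$, be the vectors

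$$\epsilon_1e_i+\epsilon_2e_j+\epsilon_3e_{ij}+N^3e'_b\qquad(ij\in\mathcal E,\ \ b\le B,\ \ \epsilon\in\{\pm1\}^3,\ \ \epsilon_1\epsilon_2\epsilon_3=1).$$

Each has length $1/\alpha$, where $\alpha=(N^6+3)^{-1/2}$. Put $S(g)=\sum_l\operatorname{sgn}(g\cdot a_l)$.

Let $v$ be a unit vector whose vertex and edge coordinates form $z$. By (3),

$$\mathrm E\Big[\frac SM\operatorname{sgn}(g\cdot v)\Big]=\frac2{\pi M}\sum_l\arcsin(\alpha\,a_l\cdot v).$$

If $|s|\le1/2$ and $|t|\le1$, then $|\arcsin s-\arcsin t|\le3|s-t|$. The mean of $|v\cdot e'_b|$ over $b$ is at most $B^{-1/2}$. So deleting the terms $N^3e'_b$ changes the right side by $O(N^{-15})$.

Now use $\arcsin t=t+t^3/6+O(|t|^5)$. Over the four sign patterns, the numbers $\epsilon_1z_i+\epsilon_2z_j+\epsilon_3z_{ij}$ sum to 0, and their cubes sum to $24z_iz_jz_{ij}$. Hence

$$\mathrm E\Big[\frac SM\operatorname{sgn}(g\cdot v)\Big]=\beta P(z)+O(N^{-15}),\qquad\beta=\frac{2\alpha^3}{\pi|\mathcal E|}, \tag{7}$$

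and $1/\beta=O(N^{11})$.

*Step 2: dithering.*
Let $\theta$ be the polar angle of $g$ in the auxiliary plane, and let $L=2N^{15}+1$. Define $U(t)=2\lfloor Mt/\pi\rfloor-M+1$ on $[0,\pi)$, and extend it by $U(t+\pi)=-U(t)$.

The function $U(L\theta)$ changes sign under $\theta\mapsto\theta+\pi$. It has $(M-1)L$ upward jumps $\theta_l$, each of size 2. The sum $\sum_l\operatorname{sgn}\sin(\theta-\theta_l)$ has the same jumps and the same antisymmetry. Therefore, almost surely,

$$U(L\theta)=\sum_l\operatorname{sgn}(g\cdot b_l)$$

for $(M-1)L$ unit vectors $b_l$ in the auxiliary plane.

Put $G=S+U(L\theta)$, which is almost surely an odd integer, and define

$$\psi(v)=\mathrm E[\operatorname{sgn}G\ \operatorname{sgn}(g\cdot v)].$$

On each of its $L$ periods, $U(L\theta)$ is uniformly distributed on the odd integers between $-M$ and $M$. As $S$ is even and does not depend on $\theta$, the mean of $\operatorname{sgn}G$ over a period is exactly $S/M$. With everything but $\theta$ fixed, $\operatorname{sgn}(g\cdot v)$ is constant on all but at most two periods. So $\psi(v)$ is within $4/L$ of the left side of (7), and for unit $v$,

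$$\psi(v)=\beta P(z)+O(N^{-15}). \tag{8}$$

*Step 3: the sample.*
Set

$$K=N^{15},\quad n_1=M+(M-1)L,\quad n_0=K(n_1+1),\quad\delta=\frac1{n_0(n_1+4)},$$

$$H=\frac{20n_0}\delta,\quad n=4H+n_0,\quad\delta'=\frac1{n(n_1+4)}.$$

The sample consists of:

- $H$ copies of each of the four *anchors* $\pm e_1,\pm e_2$;
- $K$ copies of each $a_l$, and $K$ copies of a rational point within $\delta'$ of each $b_l$;
- $K$ distinct rational points $q_1,\dots,q_K$ of norm at most $\delta'/K$.

It has $n=N^{O(1)}$ points and can be written down in polynomial time.

*Step 4: deep points are near the origin.*
Let $|y|\ge\delta$. Choose $i\in\{1,2\}$ with $y_i^2\le|y|^2/2$. Given $g_i$, the variable $g\cdot y$ is normal with standard deviation at least $\delta/\sqrt2$. Hence

$$\Pr(|g_i|<\delta<|g\cdot y|)\ge0.68\,\delta\cdot0.15>\delta/10.$$

Consider the closed half-space with normal $g$ and boundary through $y$ that misses the origin. It contains at most two of the four anchors, and at most one on the event above. Thus

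$$nD(y;F_n)\le2(2H-H\delta/10+n_0)=4H-2n_0.$$

Since $nD(0;F_n)\ge4H$, every point with depth at least $D^*-1/n$ has $|y|<\delta$.

*Step 5: decoding.*
Put $Y=KG+\sum_k\operatorname{sgn}(g\cdot(q_k-y))$. Then $|Y|\le n_0$. Because $|G|\ge1$, we have $|Y|=Y\operatorname{sgn}G$, and so

$$\mathrm E|Y|=K\,\mathrm E|G|-\sum_k\psi(y-q_k).$$

Seen from the origin, the anchors cancel in pairs. So (3) shows that $nm_y=Y$ outside an event of probability at most $(n_1+4)(|y|+\delta')$. Write $\Gamma=n-K\,\mathrm E|G|$. A point with $|y|<\delta$ occurs at most once in the sample, and (2) gives

$$nD(y;F_n)\le\Gamma+\sum_k\psi(y-q_k)+3.$$

Conversely, take $y=\delta'v$ with $|v|=1$. By (3), $\psi(y-q_k)\ge\psi(v)-2/K$. Since $|nm_y|\le n$, we obtain

$$nD^*\ge\Gamma+K\psi(v)-4.$$

If $y$ has depth at least $D^*-1/n$, these two bounds give an index $k$ with $\psi(y-q_k)\ge\sup_{|v|=1}\psi(v)-8/K$. Let $z_k$ consist of the vertex and edge coordinates of $(y-q_k)/|y-q_k|$, with $z_k=0$ if $y=q_k$. By (8),

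$$P^*\ge\max_kP(z_k)\ge P^*-O(N^{-4}).$$

So $\omega$ can be computed from $y$ in polynomial time. □

***Proof.* Corollary 1**

Apply the algorithm to the sample above with $\eta=\zeta=1/(2n)$. Then (5) gives accuracy $1/n$, from which we recover $\omega$. This proves the first claim. We have $2n\le N^C$ for an absolute constant $C$. With $c_0=1/(2C)$ the running time would be $2^{\sqrt N}N^{O(1)}$, which proves the second. □

***Proof.* Lemma 2**

By translation and scaling, take $c=0$ and $r=1$. In this proof $e_i$ denotes a unit vector with $x_i=|x_i|e_i$. For $y$ as in the statement,

$$|x_i-y|\ge\max\big(\tfrac12,|x_i|-1\big)\ge\frac1{3w_i}.$$

So (3) gives, for every $z'$,

$$|\varphi_i(z)-\varphi_i(z')|\le6w_i|z-z'|\qquad\text{whenever }|x_i-z|=|x_i-y|. \tag{9}$$

*Step 1: smoothing.*
Write $g=\xi e_i+h$, where $h$ is standard normal in $e_i^\perp$. Let $h'$ be an independent copy of $h$, let $\lambda=\sqrt{1-\kappa^2}$, and put

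$$f_i(\xi,h)=\mathrm E_{h'}\,s_i(\xi e_i+\lambda h+\kappa h').$$

Differentiating the normal density shows that the gradient in $h$ is

$$\nabla f_i=\frac\lambda\kappa\,\mathrm E_{h'}\big[s_i(\xi e_i+\lambda h+\kappa h')\,h'\big]. \tag{10}$$

It lies in $e_i^\perp$ and has norm at most $1/\kappa$. Define

$$Q_i=\mathrm E\big[\nabla f_i(2w_i\xi,h)\,\nabla f_i(2w_i\xi,h)^\top\big],\qquad Q=\sum_i\frac{p_iw_i}W\big(Q_i+e_ie_i^\top\big).$$

The matrix $Q$ is positive semidefinite, does not depend on $y$, and has trace at most $2\kappa^{-2}$.

Let $\tilde\varphi_i(z)=\mathrm E[f_i(\xi,h)\operatorname{sgn}(g\cdot(x_i-z))]$, and put $a=|x_i|-z\cdot e_i$. Then $\tilde\varphi_i(z)$ and $\varphi_i(z)$ are the expected products of $s_i(\xi e_i+\lambda h+\kappa h')$ with the signs of

$$a\xi-h\cdot z\qquad\text{and}\qquad a\xi-(\lambda h+\kappa h')\cdot z,$$

respectively. As linear forms in $(\xi,h,h')$, both have norm $|x_i-z|$, and their difference has norm at most $\sqrt2\kappa|z|$. By (3),

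$$|\tilde\varphi_i(z)-\varphi_i(z)|\le9\kappa w_i\qquad\text{if }|z|\le1\text{ and }|x_i-z|=|x_i-y|. \tag{11}$$

*Step 2: reflections that fix $x_i$.*
For a unit vector $v$, let $R_v$ be the reflection $z\mapsto z-2(v\cdot z)v$. Suppose first that $v\perp e_i$, and put $a=|x_i|-y\cdot e_i$. Then

$$\tilde\varphi_i(y)-\tilde\varphi_i(R_vy)=\mathrm E[f_i\Delta],\qquad\Delta=\operatorname{sgn}(a\xi-h\cdot y)-\operatorname{sgn}(a\xi-R_vh\cdot y).$$

Fix $\xi$, and write $\|\cdot\|$ for the $L^2$ norm in $h$. Replacing $h$ by $R_vh$ changes the sign of $\Delta$. So $\Delta$ has mean zero given the component of $h$ orthogonal to $v$, and we may subtract from $f_i$ its conditional mean given that component. The Gaussian Poincaré inequality $\operatorname{Var}\phi\le\mathrm E(\phi')^2$, applied in the direction $v$, together with Cauchy–Schwarz gives

$$|\mathrm E_h[f_i\Delta]|\le\|v\cdot\nabla f_i(\xi,\cdot)\|\,\|\Delta(\xi,\cdot)\|.$$

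The variables $h\cdot y$ and $R_vh\cdot y$ are centred normal with variance at most 1. For $a\xi\ne0$, each sign in $\Delta$ therefore differs from $\operatorname{sgn}(a\xi)$ with probability at most $\frac12e^{-a^2\xi^2/2}$. Hence $\|\Delta(\xi,\cdot)\|\le2e^{-a^2\xi^2/4}$, a bound that is trivial for $a\xi=0$.

Also $w_i^{-2}\le(|a|+1)^2\le2(a^2+2)$, so

$$e^{-\xi^2/2}\,e^{-a^2\xi^2/4}\le e^{-\xi^2/(8w_i^2)}.$$

Integrating over $\xi$ yields

$$|\mathrm E[f_i\Delta]|\le4w_i\,\mathrm E\|v\cdot\nabla f_i(2w_i\xi,\cdot)\|\le4w_i\sqrt{v^\top Q_iv}.$$

Since $R_v$ fixes $x_i$, (11) applies to both $y$ and $R_vy$. Thus

$$|\varphi_i(y)-\varphi_i(R_vy)|\le w_i\big(18\kappa+4\sqrt{v^\top Q_iv}\big)\qquad(v\perp e_i). \tag{12}$$

*Step 3: arbitrary reflections.*
Let $v$ be any unit vector, and let $|y'|\le1$ with $|y'-R_vy|\le\kappa$. We claim that

$$|\varphi_i(y)-\varphi_i(y')|\le w_i\big(24\kappa+24|v\cdot e_i|+5\sqrt{v^\top Q_iv}\big). \tag{13}$$

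If $|v\cdot e_i|>1/2$, this follows from (9). Otherwise, let $v_i$ be the normalized projection of $v$ onto $e_i^\perp$. Then $|R_vy-R_{v_i}y|\le2|v\cdot e_i|$. Because $Q_ie_i=0$, we also have $v_i^\top Q_iv_i\le\frac43v^\top Q_iv$. Applying (12) to $v_i$, and (9) to $z=R_{v_i}y$ and $z'=y'$, proves (13).

Multiply (13) by $p_i$ and sum. As $y$ is not an atom, Lemma 1 and Cauchy–Schwarz give

$$I(y')\le I(y)+W\big(24\kappa+25\sqrt{v^\top Qv}\big). \tag{14}$$

*Step 4: the set $\mathcal N$.*
Draw $i$ with probability $p_iw_i/W$. Then draw independent standard normal $\xi\in\mathbb R$ and $h,h_1,h_2\in e_i^\perp$, and put

$$G_j=\frac\lambda\kappa\,s_i(2w_i\xi e_i+\lambda h+\kappa h_j)\,h_j\qquad(j=1,2).$$

By (10), the matrix $e_ie_i^\top+\frac12(G_1G_2^\top+G_2G_1^\top)$ has mean $Q$. Its expected squared Frobenius norm is at most $4d^2\kappa^{-4}$. By Chebyshev's inequality, the average $\hat Q$ of $\lceil40d^2\kappa^{-8}\rceil$ independent copies is within $\kappa^2$ of $Q$ in operator norm with probability at least $0.9$. Assume that this occurs.

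Let $V$ be spanned by the eigenvectors of $\hat Q$ with eigenvalue above $2\kappa^2$. Weyl's inequality and the trace bound give $\dim V\le2\kappa^{-4}$. (If this bound fails, the procedure just returns $\{c\}$.) Every unit $v\perp V$ has $v^\top Qv\le3\kappa^2$.

Let $V'$ be spanned by $V$ and one unit vector $z_0\perp V$, or let $V'=V$ if $V=\mathbb R^d$. Let $\mathcal N$ consist of the points in the unit ball of a cubic grid in $V'$ with mesh $\kappa/\sqrt{\dim V'}$. This is a $\kappa$-net of the unit ball of $V'$, and it has $2^{O(\kappa^{-4}\log(1/\kappa))}$ points.

If $y\in V'$, the lemma follows from (9) and Lemma 1. Otherwise write $y=y_V+y_\perp$ with $y_V\in V$ and $y_\perp\perp V$, and put $y''=y_V+|y_\perp|z_0\in V'$. Since $|y''|=|y|$, we have $y''=R_vy$ for $v=(y-y'')/|y-y''|$, and $v\perp V$. Choose $y'\in\mathcal N$ within $\kappa$ of $y''$. Then (14) finishes the proof, because $24+25\sqrt3<70$. □

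***Proof.* Theorem 3**

We prove (5) with $15\zeta$ in place of $\zeta$, for $1/\zeta$ a power of two. Rescaling $\zeta$ gives the statement.

*Step 1: subsampling.*
By (4) and Markov's inequality, $k=O(\zeta^{-2})$ observations ensure that $\sup_y|D(y;F_k)-D(y;F)|\le\zeta$ with probability at least $0.95$. An orthonormal basis of the subspace in step 1 of the algorithm takes $O(dk^2)$ operations to compute.

Every point of $\mathbb R^d$ can be moved into this subspace by an orthogonal map fixing the observations. For points in the subspace, the depth is the same whether computed there or in $\mathbb R^d$. So nothing is lost by working in the subspace.

From now on $I$, $x_i$ and $p_i$ refer to $F_k$. If an atom is a deepest point of $F_k$, it is among the candidates in step 3 of the algorithm. So assume that a deepest point $y$ is not an atom. Then there are at least two atoms, and $I(y)=1-D^*(F_k)$.

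*Step 2: a good starting ball.*
We find a point $y^*$ and a starting ball $B(c,r_0)$ such that

$$y^*\in B(c,r_0),\qquad\min_j|y^*-x_j|\ge r_0/2,\qquad I(y^*)\le I(y)+4\zeta. \tag{15}$$

Let $c=x_i$ be an atom nearest to $y$. Put $t=|y-x_i|$ and $d_j=|x_j-x_i|$. If $t$ lies in one of the intervals $[\zeta d_j,d_j/\zeta]$ with $j\ne i$, take $y^*=y$ and choose $r_0=2^ld_j\in[t,2t)$.

Otherwise $t$ lies in a component of the complement of these intervals in $(0,\infty)$. Let $r_0$ be a finite positive endpoint of that component, which is one of the allowed radii. Let $y^*$ be the point at distance $r_0$ from $x_i$ on the ray through $y$. Every atom satisfies either $d_j\le\zeta\min(t,r_0)$ or $d_j\ge\max(t,r_0)/\zeta$, so it is at distance at least $r_0/2$ from $y^*$.

In the first case, compare $x_j-y$ and $x_j-y^*$ with $x_i-y$ and $x_i-y^*$, which have the same direction. In the second case, compare both with $x_j-x_i$. By (3), the signs of $g\cdot(x_j-y)$ and $g\cdot(x_j-y^*)$ differ with probability at most $2\zeta$. This proves (15).

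*Step 3: one round.*
Put $\tau=I(y^*)+\zeta$. Consider a run from the ball in (15), and a round at whose start $y^*\in B(c,r)$. Since $r\le r_0$, Lemma 2 applies to $y^*$. By Hoeffding's inequality, $O(\zeta^{-2}\log(2|\mathcal N|))$ random directions estimate $I$ within $\zeta/2$ throughout $\mathcal N$, with probability at least $0.9$. So with probability at least $0.81$, the recorded point satisfies

$$I(y')\le\tau+\eta W/200. \tag{16}$$

If $W\le200\tau$, then $I(y')\le(1+\eta)\tau$, and we call the run *successful*.

Suppose instead that $W>200\tau$. Then (16) gives $I(y^*)+I(y')\le3W/200$. Let $\pi_i$ be the probability that the signs of $g\cdot(x_i-y^*)$ and $g\cdot(x_i-y')$ differ. Let $\rho_i$ be the distance from $y^*$ to the line used in step (b) when $x_i$ is drawn. If $x_i\ne y'$, then

$$\rho_i\le|x_i-y^*|\,\angle(x_i-y^*,x_i-y')\le\frac{2r}{w_i}\cdot\pi\,\pi_i.$$

If $x_i=y'$, the final bound still holds, since $\pi_i=1$ and $\rho_i\le2r$. By part 2 of Lemma 1,

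$$\sum_i\frac{p_iw_i}W\rho_i\le\frac{2\pi r}W\cdot\frac{3W}{200}<\frac r8.$$

So the line passes within $r/4$ of $y^*$ with probability at least $1/2$. The projection of $y^*$ onto the line is within $2r$ of $y'$, and hence within $r/4$ of one of the nine points. If that point is chosen, the next ball, of radius $r/2$, again contains $y^*$.

In either case, with conditional probability at least $0.81/18>1/25$, the run succeeds in this round or keeps $y^*$ in its ball.

*Step 4: conclusion.*
Suppose $y^*$ is still in the ball in round $T$. Then $r=\zeta r_0/4$, and every atom is at distance at least $r_0/4$ from $c$. So $W\le\zeta\le200\tau$. A run from the good starting ball therefore succeeds with probability at least $25^{-(T+1)}$, and some run succeeds with probability at least $1-e^{-3}>0.95$.

We have $\tau\le1-D^*(F_k)+5\zeta$. By (2), a successful run records a point with

$$D(y';F_k)\ge1-(1+\eta)\tau\ge D^*(F_k)-\eta\big(1-D^*(F_k)\big)-10\zeta.$$

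In step 3 of the algorithm, use enough directions to estimate all candidate depths within $\zeta$ with probability at least $0.95$. The selection then loses at most $2\zeta$, and passing from $F_k$ to $F$ loses at most $3\zeta$. The total failure probability is below $1/4$.

There are $\zeta^{-O(1)}$ starting balls, runs and rounds. Each round takes place in dimension $O(\zeta^{-2})$ and costs $2^{O(\eta^{-4}\log(2/\eta))}\zeta^{-O(1)}$ operations. This gives the stated running time. □

***Proof.* Theorem 4**

*Part 1.* By Theorem 3 and Hoeffding's inequality, except with probability exponentially small in $n$,

$$D^*(F_n)-D(\tilde\mu_n;F_n)\le(\log n)^{-1/5}\big(1-D^*(F_n)\big)_++3/n.$$

Symmetry gives $D(\gamma;F)\ge1$. So (4) gives $\mathrm E(1-D^*(F_n))_+\le\sqrt{2\pi/n}$, and the claim follows.

*Part 2.* The argument follows the pattern used for Tukey's median in [18]. Take $\gamma=0$ and put

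$$\Lambda_n(t)=\sqrt n\int\big|F_{n,u}(t\cdot u/\sqrt n)-\tfrac12\big|\,du.$$

The observations are almost surely distinct, so $\Lambda_n(t)$ is within $n^{-1/2}$ of $\frac{\sqrt n}2\big(1-D(t/\sqrt n;F_n)\big)$. By part 1, both $\sqrt n\mu_n$ and $\sqrt n\tilde\mu_n$ minimize $\Lambda_n$ up to $o_p(1)$.

The expansion of $F_u$ and its monotonicity give $\int|F_u(y\cdot u)-\frac12|\,du\ge c\min(1,|y|)$ for some $c>0$. By (4), $\Lambda_n(t)\ge c\min(\sqrt n,|t|)-O_p(1)$ uniformly in $t$, while $\Lambda_n(0)=O_p(1)$. So both sequences are tight.

Half-spaces form a Donsker class [21]. Asymptotic equicontinuity and the expansion of $F_u$ then show that $\Lambda_n$ converges in distribution to $\Lambda$, uniformly on compact sets. Since $F$ gives no mass to hyperplanes, $\mathbb B$ has continuous odd paths and $f$ is even. The function $\Lambda$ is convex and tends to infinity with $|t|$, so it has a minimizer.

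Suppose that $t_1\ne t_2$ both minimize $\Lambda$. Put $R_j(u)=\mathbb B(u)+f(u)\,t_j\cdot u$ and $R=R_1+R_2$. The midpoint of $t_1$ and $t_2$ is also a minimizer, so $R_1R_2\ge0$ everywhere, by continuity. Hence $R$ can vanish only where $R_1=R_2=0$, which forces $(t_1-t_2)\cdot u=0$. Being odd and continuous, $R$ has constant and opposite signs on the two open hemispheres bounded by this equator. Therefore

$$\Lambda(t_1)-\Lambda(t_2)=\int(R_1-R_2)\operatorname{sgn}R\,du=\pm\int f(u)\,|(t_1-t_2)\cdot u|\,du\ne0,$$

a contradiction. So $\Lambda$ has a unique minimizer $t^*$.

By the argmin theorem [21, Theorem 3.2.2], tight near-minimizers of processes that converge uniformly on compact sets converge in distribution to the unique minimizer of a continuous limit. Applied to $\Lambda_n(t)+\Lambda_n(t')$, it gives $\sqrt n(\mu_n,\tilde\mu_n)\xrightarrow{\mathrm d}(t^*,t^*)$. Both assertions follow. □
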